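# Extremum Seeking Through Unknown Distributed Diffusion PDEs: Near-Optimality at Every Instant and the Exact Minimax Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies extremum seeking for a static map whose argument is the spatial mean of a diffusion driven by a bounded boundary input. The domain, the conductivity and an incompressible internal flow are unknown, and the equation may be quasilinear and time-varying. The initial profile lies in the input range, with a positive margin below the upper bound. For scalar concave maps, we prove that the classical peak-holding relay stays, at every instant, within $K(\varepsilon+2\nu)$ of the best output that any input could produce with full knowledge of the plant and the map. Here $\nu$ bounds the measurement noise, $\varepsilon>2\nu$ is the relay threshold, and $K$ depends only on the margin and on the degree of nonlinearity. No deterministic controller improves on the limiting value $4K\nu$ over this class. For linear time-invariant diffusions without flow and with a weighted mean, such a guarantee holds for all margins if and only if the weight is superharmonic. The uniform weight is the only one that qualifies for every conductivity. Finally, for quadratic maps of the uniform means of several independent diffusions of this linear type, and for small noise, a Newton-based law reaches an arbitrarily small neighborhood of the optimizer within the full-information minimum time.

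## I. Introduction

Extremum seeking control (ESC) steers a plant toward the maximum of a measured performance index without a model of that index [1]. Its usual price is speed: the probing must be slower than the plant, and the adaptation slower than the probing [2]. This price is heavy when the input acts through diffusion, which is slow to begin with.

The established remedy is to compensate the diffusion, but compensation requires a model of it. A basic question is therefore how much performance a controller must lose because it knows neither the map nor the diffusion.

*Literature Review:* ESC through a heat equation was introduced in [3] and extended to several inputs and other partial differential equations (PDEs) in [4], [5]. Coutinho, Oliveira and Krstić [6] replaced the boundary output of [3] by the integral of the state. Their design combines backstepping, motion planning and a measurement of that integral. It gives local convergence to a neighborhood of the optimum for a known one-dimensional linear equation. Distributed wave actuation is treated in [7]. Unbiased and prescribed-time convergence are obtained in [8], [9], again from a model of the PDE.

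Guay and Dochain [10] recently removed the need for numerical PDE coefficients. They prove local practical stability for a semilinear square plate with a sensor on the heated edge. For finite-dimensional plants, fast ESC based on partial knowledge of the frequency response is developed in [11], [12]. These works establish stability and rates. They do not compare the transient with the best one that the input bounds allow.

Our scalar controller is not new. It is the peak-holding rule of Draper and Li [13]. Related switching schemes for static or finite-dimensional plants include [14], and [15], where global convergence is proved. Our multivariable controller builds on Newton-based ESC [16] and on phasor demodulation [17].

*Contributions:* We show that the distributed output of [6] makes a model of the diffusion almost worthless for the transient. The benchmark is the largest output that a fully informed input can produce at each instant.

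1. For scalar concave maps, the peak-holding relay follows this benchmark up to an explicit constant, uniformly in time (Theorem 1). The result covers quasilinear, time-varying advection–diffusion in any dimension, for initial profiles in the input range with a margin below its upper end. The constant does not depend on the domain, the flow, the size of the conductivity or the map.
2. As the threshold approaches twice the noise bound, this constant is optimal among all deterministic controllers (Theorem 2). This gives the exact minimax loss.
3. For linear time-invariant diffusions without flow, we characterize the weighted outputs that admit such a guarantee (Theorem 3). The output of [6] is the only one that works for all conductivities. For the boundary output of [3], the loss is at least of order $1/\ln(1/\nu)$, even with a known plant (Proposition 1).
4. For quadratic maps of several independent diffusions of that linear type, and small noise, a model-free law keeps every coordinate almost as close to its optimum as any input can (Theorem 4).

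To our knowledge, these are the first results that match ESC through a PDE against full-information optimal control. The proofs rest on $L^1$ contraction and on a sharp comparison between the step responses of two media. No averaging theorem is used.

*Organization:* Section II defines the plant, the benchmark and the relay, and proves two lemmas. Section III contains the main results. Section IV revisits the example of [6], and Section V concludes.

*Notation:* The mean of $f$ over the domain $D$ is $\langle f\rangle=|D|^{-1}\int_Df\,dx$. We write $f_+=\max\{f,0\}$ and $\mathrm j=\sqrt{-1}$. Inequalities between symmetric matrices are in the sense of quadratic forms.

## II. Problem Formulation

### A. A motivating example

The actuator in [6] is the rod

$$\partial_t\alpha=\partial_{xx}\alpha,\qquad \partial_x\alpha(0,t)=0,\qquad \alpha(L,t)=\theta(t),\tag{1}$$

and the argument of the map is $\int_0^L\alpha\,dx$. It represents a room whose performance depends on its mean temperature.

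A real room has a complicated shape, unknown materials and circulating air, and its supply temperature is bounded. One property of (1) survives all of this. When the supply is at least as hot as every point of the room, the mean temperature cannot fall, whatever the past input was. The model below keeps this property and little else.

### B. Actuator and map

We rescale the input range to $[0,1]$ and consider

$$\begin{aligned}
&\partial_t\alpha+b(x,t)\cdot\nabla\alpha=\nabla\cdot\big(A(x,t,\alpha)\nabla\alpha\big)\quad\text{in }D,\\
&\alpha=\theta(t)\ \text{ on }\Gamma,\qquad \text{zero flux on }\partial D\setminus\Gamma,\qquad \alpha(\cdot,0)=\alpha_0 .
\end{aligned}\tag{2}$$

The outputs are

$$\Theta(t)=\langle\alpha(\cdot,t)\rangle,\qquad y(t)=Q(\Theta(t)),\qquad z(t)=y(t)+n(t).\tag{3}$$

Only $z$ is measured. The noise $n$ is continuous and satisfies $|n|\le\nu$. The output of [6] is $L\Theta$, and the factor $L$ can be absorbed into $Q$.

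**Assumption 1.** The set $D\subset\mathbb R^d$ is a bounded connected Lipschitz domain, and $\Gamma\subset\partial D$ has positive surface measure. The symmetric matrix $A(x,t,\xi)$ is measurable in $(x,t)$ and uniformly Lipschitz in $\xi$. For some $0<a_0\le a_1$ and $\Lambda\ge1$,

$$a_0I\le A\le a_1I,\qquad A(x,t,\xi)\le\Lambda A(x,t,\xi')\quad\text{for all }\xi,\xi'.$$

The field $b$ is bounded, measurable, divergence-free and tangent to $\partial D$. That is, $\langle b\cdot\nabla\phi\rangle=0$ for all $\phi\in W^{1,1}(D)$.

Every linear actuator has $\Lambda=1$, however its conductivity varies in space and time.

**Assumption 2.** The initial profile satisfies $0\le\alpha_0\le\rho$ for some $\rho<1$. The map $Q$ is continuous and unimodal: for some $\Theta^*\in[0,1]$, it is nondecreasing on $[0,\Theta^*]$ and nonincreasing on $[\Theta^*,1]$.

We write $y^*=Q(\Theta^*)$ and $\Theta_0=\langle\alpha_0\rangle$. We call $Q$ strictly unimodal if both monotonicities are strict.

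An input is *admissible* if it takes values in $[0,1]$, is right-continuous, and has finitely many Lipschitz pieces on bounded intervals. Let $V=\{\phi\in H^1(D):\phi|_\Gamma=0\}$. A solution of (2) is a function $\alpha\in C(\mathbb R_+;L^2)\cap L^2_{\rm loc}(\mathbb R_+;H^1)$ with $\alpha-\theta\in V$ for almost every $t$ and $\partial_t\alpha\in L^2_{\rm loc}(\mathbb R_+;V')$, which satisfies (2) against test functions in $V$.

Existence for $\alpha_0\in L^2$ is standard. On each piece of the input, one solves for $\alpha-\theta$ by Lions' theorem with frozen coefficients and applies Schauder's theorem [18]. Uniqueness follows from Lemma 1 below.

### C. The full-information benchmark

For a given actuator, initial profile and map, define

$$y^\circ(t)=\sup\{Q(\Theta(t)):\theta\text{ admissible}\}.\tag{4}$$

The competing input may use all the data, including future coefficients, and may be chosen anew for each $t$. The *loss* of a closed-loop trajectory is $y^\circ(t)-y(t)$. A uniform bound on the loss gives near-optimality for all horizons at once.

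Let $\alpha^+$ and $\alpha^-$ be the solutions for $\theta\equiv1$ and $\theta\equiv0$, with means $\Theta^\pm$. Set

$$\mathcal R(t)=[\Theta^-(t),\Theta^+(t)],\qquad \Delta(t)=\operatorname{dist}(\Theta^*,\mathcal R(t)),\qquad T^*=\inf\{t:\Delta(t)=0\}.$$

Lemma 1 shows that the intervals $\mathcal R(t)$ grow with $t$ and contain $\Theta(t)$ for every admissible input. Hence $y^\circ(t)\le\max_{\mathcal R(t)}Q$, no input brings $\Theta(t)$ closer to $\Theta^*$ than $\Delta(t)$, and $T^*$ is the minimum time to reach $\Theta^*$.

### D. The peak-holding relay

Choose a continuous nonincreasing threshold $\varepsilon(t)>2\nu$. Set $t_0=0$ and

$$\begin{aligned}
t_{j+1}&=\inf\Big\{t>t_j:\ \max_{t_j\le r\le t}z(r)-z(t)\ge\varepsilon(t)\Big\},\\
\theta(t)&=\begin{cases}1,&t\in[t_j,t_{j+1}),\ j\text{ even},\\0,&t\in[t_j,t_{j+1}),\ j\text{ odd}.\end{cases}
\end{aligned}\tag{5}$$

The controller reverses the input when the measurement has dropped by $\varepsilon$ from its latest peak. We call $[t_j,t_{j+1}]$ phase $j$, and allow $t_{j+1}=\infty$.

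### E. Two properties of the distributed output

The first lemma is the classical $L^1$ contraction principle (compare [19]), in the form needed here.

**Lemma 1.** *Let Assumption 1 hold. For two solutions of (2), the quantity $\langle(\alpha_1-\alpha_2)_+\rangle$ is nonincreasing on every interval where $\theta_1\le\theta_2$. If $0\le\alpha_0\le1$, every admissible input has the following properties.*

*(a) $0\le\alpha^-\le\alpha\le\alpha^+\le1$.*

*(b) On an interval where $\theta=1$, $\Theta$ is nondecreasing and $\Theta^+-\Theta$ is nonincreasing. On an interval where $\theta=0$, both $\Theta$ and $\Theta-\Theta^-$ are nonincreasing.*

*(c) If $\theta=v\in\{0,1\}$ on $[t,t+r)$, then*

$$|\Theta(t+r)-v|\le e^{-\lambda r},\qquad|\Theta(t+r)-\Theta(t)|\le\varpi(r).$$

*Here $\lambda>0$ and the function $\varpi$, with $\varpi(0^+)=0$, depend only on the actuator.*

*Proof:* Let $u=\alpha_1-\alpha_2$, and let $F$ satisfy $F(0)=0$ and $F'(u)=\min\{u_+/\delta,1\}$. Since $u\le0$ on $\Gamma$, we have $F'(u)\in V$. Test the difference of the two equations with $F'(u)$. The chain rule in time follows by mollification, which preserves the sign of the boundary value.

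The flow contributes $\langle b\cdot\nabla F(u)\rangle=0$. If $\ell$ is the Lipschitz constant of $A$, then

$$\frac d{dt}\langle F(u)\rangle\le\frac1\delta\Big\langle\mathbf 1_{\{0<u<\delta\}}\big(\ell\delta|\nabla\alpha_2||\nabla u|-a_0|\nabla u|^2\big)\Big\rangle\le\frac{\ell^2\delta}{4a_0}\langle|\nabla\alpha_2|^2\rangle .$$

Integrating and letting $\delta\to0$ proves the first claim.

Constants solve (2), so (a) follows. For (b), apply the first claim in both orders of (a) that are relevant: to $(1,\alpha)$ and $(\alpha^+,\alpha)$ when $\theta=1$, and to $(\alpha,0)$ and $(\alpha,\alpha^-)$ when $\theta=0$.

For (c), test with $u=\alpha-v\in V$. Poincaré's inequality gives

$$\tfrac12\tfrac d{dt}\langle u^2\rangle\le-a_0\langle|\nabla u|^2\rangle\le-\lambda\langle u^2\rangle .$$

This yields the first bound, and also $\int_t^{t+r}\langle|\nabla u|^2\rangle\le1/(2a_0)$. Testing with $\phi\in C_c^\infty(D)$ now gives

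$$|\Theta(t+r)-\Theta(t)|\le\langle|1-\phi|\rangle+C_\phi\sqrt r .$$

Let $\varpi(r)$ be the infimum of the right-hand side over $\phi$. ∎

The second lemma bounds the downward motion that is forgone while the controller probes upward. Its constant is

$$K=1+\frac{\Lambda\rho}{1-\rho}.\tag{6}$$

**Lemma 2.** *Under Assumptions 1 and 2, for all $t\ge0$,*

$$\Theta^+(t)-\Theta^-(t)\le K\big(\Theta^+(t)-\Theta_0\big).\tag{7}$$

*Proof:* Freeze the coefficients $A_\pm(x,t)=A(x,t,\alpha^\pm(x,t))$. Let $p_\pm$ solve the linear equation with coefficient $A_\pm$, zero input and initial value $1$. Put $q_\pm=1-p_\pm$ and $s_\pm=\langle q_\pm\rangle\ge0$.

The functions $\rho p_--\alpha^-$ and $1-\alpha^+-(1-\rho)p_+$ solve the respective linear equations with zero input. Both start from $\rho-\alpha_0\ge0$. By Lemma 1 their means do not increase, which gives

$$\Theta_0-\Theta^-\le\rho s_-,\qquad\Theta^+-\Theta_0\ge(1-\rho)s_+ .\tag{8}$$

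It remains to show that $s_-\le\Lambda s_+$.

Test the equation of $p_+$ with $p_-$ and conversely, and add. The flow terms sum to $\langle b\cdot\nabla(p_+p_-)\rangle=0$. Since $1-\langle p_+p_-\rangle=s_++s_--\langle q_+q_-\rangle$, we obtain

$$s_++s_-=\langle q_+q_-\rangle+\int_0^t\langle(A_++A_-)\nabla q_+\cdot\nabla q_-\rangle\,dr.\tag{9}$$

Testing each equation with its own solution gives

$$s_\pm=\tfrac12\langle q_\pm^2\rangle+\int_0^t\langle A_\pm\nabla q_\pm\cdot\nabla q_\pm\rangle\,dr.\tag{10}$$

Let $c=\Lambda^{1/2}+\Lambda^{-1/2}\ge2$. At each point, choose coordinates in which $A_+=I$ and $A_-=\operatorname{diag}(\mu_i)$. Then $\mu_i\in[\Lambda^{-1},\Lambda]$, so $1+\mu_i\le c\sqrt{\mu_i}$. Hence, for all vectors $f$ and $g$,

$$(A_++A_-)f\cdot g\le c\,(A_+f\cdot f)^{1/2}(A_-g\cdot g)^{1/2}.$$

The Cauchy–Schwarz inequality, applied to (9) with (10), gives $s_++s_-\le c\sqrt{s_+s_-}$.

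If $s_+=0$, this forces $s_-=0$. Otherwise $x=\sqrt{s_-/s_+}$ satisfies $x^2-cx+1\le0$, so $x\le\Lambda^{1/2}$. Together with (8), this proves (7). ∎

## III. Main Results

Section III-A bounds the loss of the relay, and Section III-B shows that the bound cannot be improved. Section III-C determines which outputs admit such a bound. Section III-D treats several inputs.

### A. Near-optimality at every instant

Put $\bar\varepsilon(t)=\varepsilon(t)+2\nu$. Let $m(\delta)$ be the largest distance between two points of $[0,\Theta^*]$, or two points of $[\Theta^*,1]$, at which the values of $Q$ differ by at most $\delta$. For strictly unimodal $Q$, compactness gives $m(0^+)=0$.

**Theorem 1.** *Under Assumptions 1 and 2, the closed loop (2), (3), (5) has a unique solution for all $t\ge0$, with $0\le\alpha\le1$. It switches finitely often on bounded intervals, and has a positive dwell time if $\varepsilon$ is constant. Moreover:*

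*(i) If $Q$ is concave, then*

$$y^\circ(t)-y(t)\le K\bar\varepsilon(0)\qquad\text{for all }t\ge0,\tag{11}$$

*and $y^*-y(t)\le K\bar\varepsilon(0)$ for all $t\ge T^*$.*

*(ii) For every unimodal $Q$ and all $t\ge0$,*

$$|\Theta(t)-\Theta^*|\le\Delta(t)+Km(\bar\varepsilon(0)).$$

*(iii) Suppose that $\nu=0$, $\varepsilon(t)\to0$, $Q$ is strictly unimodal and $0<\Theta^*<1$. Then there is $\bar T$ such that $y^*-y(t)\le\varepsilon(t-\bar T)$ for all large $t$. In particular, $\Theta(t)\to\Theta^*$.*

*Proof:* **Step 1: Well-posedness.** The solution is determined phase by phase. In a completed phase, $y$ drops by at least $\varepsilon(t_{j+1})-2\nu>0$. Lemma 1(c) and the uniform continuity of $Q$ bound the length of the phase from below in terms of this number. So the switching times cannot accumulate, and a constant threshold gives a dwell time.

**Step 2: Every switch is correct.** By (5),

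$$y(r)-y(t)\le\bar\varepsilon(t)\qquad\text{for }t_j\le r\le t\le t_{j+1}.\tag{12}$$

If $t_{j+1}<\infty$, then $y(r)>y(t_{j+1})$ for some $r$ in phase $j$. For even $j$, Lemma 1(b) gives $\Theta(r)\le\Theta(t_{j+1})$. Since $Q$ is nondecreasing up to $\Theta^*$, this requires $\Theta(t_{j+1})>\Theta^*$. The odd case is symmetric, so

$$\Theta(t_{j+1})>\Theta^*\quad(j\text{ even}),\qquad\Theta(t_{j+1})<\Theta^*\quad(j\text{ odd}).\tag{13}$$

Let $T_1\le\infty$ be the first time at which $\Theta=\Theta^*$.

**Step 3: Times $t\ge T_1$.** Let $t\in[t_j,t_{j+1})$. If $\Theta$ equals $\Theta^*$ somewhere in $[t_j,t]$, then (12) gives $y^*-y(t)\le\bar\varepsilon(t)$.

Otherwise $T_1<t_j$, and so $j\ge1$. By (13) and Lemma 1(b), $\Theta$ moves toward $\Theta^*$ on $[t_j,t]$ without crossing it. Hence $y(t)\ge y(t_j)$. Phase $j-1$ contains a time at which $\Theta=\Theta^*$: this is $T_1$ if $j=1$, and follows from (13) if $j\ge2$. Applying (12) to that phase gives $y^*-y(t)\le\bar\varepsilon(t_j)$.

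In both cases $y^*-y(t)\le\bar\varepsilon(0)$, and therefore $|\Theta(t)-\Theta^*|\le m(\bar\varepsilon(0))$.

**Step 4: Times $t<T_1$.** If $\Theta_0<\Theta^*$, then (13) excludes any switch before $T_1$. Thus $\Theta(t)=\Theta^+(t)<\Theta^*$, so $y(t)=\max_{\mathcal R(t)}Q$ and $|\Theta(t)-\Theta^*|=\Delta(t)$.

Now let $\Theta_0>\Theta^*$. By (13), $t$ lies in phase 0 or phase 1. Put

$$\tau=\min\{t,t_1\},\qquad\delta=\Theta^+(\tau)-\Theta_0,\qquad p=\max\{\Theta^*,\Theta^-(t)\}.$$

The point $p$ maximizes $Q$ over $\mathcal R(t)$, and $p-\Theta^*=\Delta(t)$. We also have $p\le\Theta_0$ and $p\le\Theta(t)\le\Theta_0+\delta$. By (12),

$$Q(\Theta_0)-Q(\Theta_0+\delta)\le\bar\varepsilon(0).\tag{14}$$

The input is zero on $[\tau,t)$. Lemmas 1(b) and 2 therefore give

$$\Theta(t)-p\le\Theta(t)-\Theta^-(t)\le\Theta^+(\tau)-\Theta^-(\tau)\le K\delta.\tag{15}$$

Since (14) implies $\delta\le m(\bar\varepsilon(0))$, this completes the proof of (ii).

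Let $Q$ be concave. We may assume that $\Theta(t)>p$, and then $\delta>0$ by (15). Both endpoints of $[p,\Theta(t)]$ are at or to the left of the corresponding endpoints of $[\Theta_0,\Theta_0+\delta]$. Concavity and (14) yield

$$\frac{Q(p)-Q(\Theta(t))}{\Theta(t)-p}\le\frac{Q(\Theta_0)-Q(\Theta_0+\delta)}{\delta}\le\frac{\bar\varepsilon(0)}\delta .$$

With (15) and Step 3, we conclude that $\max_{\mathcal R(t)}Q-y(t)\le K\bar\varepsilon(0)$ for all $t$. This proves (i).

**Step 5: Exact convergence.** Assume the hypotheses of (iii). If $\Theta_0\le\Theta^*$, then $T_1<\infty$ by Lemma 1(c).

If $\Theta_0>\Theta^*$, phase 0 must end. Otherwise $y(0)-y(t)\to Q(\Theta_0)-Q(1)>0$, which contradicts (12). Phase 1 then reaches $\Theta^*$, by (13) and Lemma 1(c).

In the second case of Step 3, Lemma 1(c) gives

$$t-t_j\le\bar T:=\lambda^{-1}\ln\big(1/\min\{\Theta^*,1-\Theta^*\}\big).$$

Hence $y^*-y(t)\le\varepsilon(t-\bar T)$ for all $t\ge\max\{T_1,\bar T\}$. ∎

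Part (iii) gives any assigned decay profile of the output error. The input itself keeps switching between its bounds, and no dwell time is claimed when $\varepsilon(t)\to0$.

### B. The exact minimax loss

A *controller* is a deterministic causal rule that maps each continuous signal $z$ to an admissible input. We require that the closed loop have exactly one solution on each interval $[0,T]$. The controller may know $\nu$, $\rho$, $\Lambda$ and the time at which it will be judged.

**Theorem 2.** *Fix $\nu>0$, $0<\rho<1$ and $\Lambda\ge1$. Then*

$$\inf_{\text{controllers}}\ \sup\ \sup_{t\ge0}\big(y^\circ(t)-y(t)\big)=4\nu\Big(1+\frac{\Lambda\rho}{1-\rho}\Big).\tag{16}$$

*The middle supremum is over all noises bounded by $\nu$, and all actuators, initial profiles and concave maps satisfying Assumptions 1 and 2. The value is unchanged if the loss is evaluated at a single given time $T>0$. It is also unchanged under the further restriction to $d=1$, $b=0$, constant initial profiles, and quadratic maps with maximizer in $(0,1)$.*

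*Proof:* The upper bound follows from (11), with a constant threshold $\varepsilon\downarrow2\nu$. For the lower bound, we first choose the measured signal. We then build a plant and a map that are consistent with it.

**Step 1: A family of plants.** Take $D=(0,1)$, $\Gamma=\{1\}$, $b=0$, $\alpha_0\equiv c$ and

$$A=\eta\,k(t)\,a_\eta(x)\,\varphi(\xi),\qquad a_\eta(x)=\begin{cases}\eta^{2},&x>1-\eta^2,\\\eta^{-2},&x\le1-\eta^2.\end{cases}$$

Here $0<\eta<1$, the function $k$ is positive and piecewise constant, and $\varphi$ is Lipschitz with values in $[1,\Lambda]$. Let $\Phi'=\varphi$.

The function $R(x)=\int_x^1r\,a_\eta(r)^{-1}dr$ belongs to $V$. It satisfies $0\le R\le1$ and $\langle1-R\rangle\le2\eta^2$. Testing (2) with $R$ gives

$$\frac d{dt}\langle R\alpha\rangle=\eta k\int_0^1x\,\partial_x\Phi(\alpha)\,dx=\eta k\big(\Phi(\theta)-\langle\Phi(\alpha)\rangle\big).\tag{17}$$

In the rest of this step, the estimates are uniform in $t\in[0,T]$ and in the input, for fixed $k$.

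By (17), $\Theta-c=O(\eta)$ for every input. Both $\alpha$ and $c$ lie between $\alpha^-$ and $\alpha^+$, so $\langle|\alpha-c|\rangle\le\Theta^+-\Theta^-=O(\eta)$. Substituting this into (17), we find

$$\Theta(t)-c=\eta I(t)+O(\eta^2),\qquad I(t)=\int_0^tk\,\big(\Phi(\theta)-\Phi(c)\big)\,dr.$$

Let $\beta=1/\min\{\rho,1-\rho\}$ and

$$Q(\Theta)=q+\eta^{-1}\big[\pm(\Theta-c)-\beta(\Theta-c)^2\big].\tag{18}$$

Then $y(t)=q\pm I(t)+O(\eta)$.

**Step 2: The measured signal.** Fix $0<\mu<\nu$. Let $z=\mu$ on $[0,T/3]$, let $z=-\mu$ on $[2T/3,\infty)$, and interpolate linearly in between. Let $\theta$ be the response of the given controller to $z$. Set $\tau_1=0$, $\tau_2=2T/3$ and $v_i=\theta(\tau_i)$.

For $m_1,m_2\ge0$ and small $\zeta>0$, choose

$$k=\zeta+\sum_{i=1}^2\frac{m_i}\zeta\,\mathbf 1_{[\tau_i,\tau_i+\zeta]}.$$

Let $\chi_i$ be the ramp that rises from 0 to 1 on $[\tau_i,\tau_i+\zeta]$. Below, $o(1)$ denotes terms that are made uniformly small by choosing first $\zeta$ and then $\eta$ small. By right-continuity of $\theta$,

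$$y(t)=q\pm\sum_{i=1}^2m_i\big(\Phi(v_i)-\Phi(c)\big)\chi_i(t)+o(1).\tag{19}$$

A constant input $v$ would instead give the terminal output

$$q\pm(m_1+m_2)\big(\Phi(v)-\Phi(c)\big)+o(1).\tag{20}$$

If $|z-y|\le\nu$ on $[0,T]$, then $n=z-y$ is an allowed noise there, and (19) is the closed-loop output.

**Step 3: Some $v_i\le\rho$.** Take $c=v_i$, $\varphi\equiv1$, $q=0$ and the plus sign. Let $m_i=M$, and let the other weight be zero.

Then $y=o(1)$, so $|z-y|\le\mu+o(1)\le\nu$. By (20) with $v=1$, the loss at $T$ is at least $M(1-\rho)-o(1)$. This is arbitrarily large.

**Step 4: Both $v_i>\rho$.** Take $c=\rho$, $q=2\mu$, the minus sign, and $m_i=2\mu/(\Phi(v_i)-\Phi(\rho))$. Then

$$y=2\mu(1-\chi_1-\chi_2)+o(1).$$

Up to $o(1)$, the output lies in $[0,2\mu]$ on the first third of $[0,T]$, vanishes on the second third, and lies in $[-2\mu,0]$ on the last. So again $|z-y|\le\mu+o(1)\le\nu$.

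We have $y(T)=-2\mu+o(1)$. By (20) with $v=0$, and since $v_i\le1$,

$$y^\circ(T)-y(T)\ge4\mu\Big(1+\frac{\Phi(\rho)-\Phi(0)}{\Phi(1)-\Phi(\rho)}\Big)-o(1).$$

Choose $\varphi$ close in $L^1$ to the function that equals $\Lambda$ on $[0,\rho]$ and 1 on $(\rho,1]$, and choose $\mu$ close to $\nu$. The right-hand side then approaches $4K\nu$.

In both cases the maximizer of (18) is $c\pm1/(2\beta)\in(0,1)$. ∎

The worst cases use steep maps and time-varying conductivities, which the bound (11) tolerates. Formula (16) also shows that the margin $1-\rho$ is necessary for a uniform guarantee.

### C. The outputs that admit the guarantee

Call the actuator *linear time-invariant* (LTI) if $A=A(x)$ and $b=0$. Let $\mathcal A$ be the associated positive self-adjoint operator with form domain $V$. The zero-input semigroup is $P_t=e^{-t\mathcal A}$.

In this subsection we replace the mean in (3) by

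$$\Theta=\langle w\alpha\rangle,\qquad w\in L^2(D),\quad w\ge0,\quad\langle w\rangle=1.$$

The weight $w$ is *superharmonic* if $P_tw\le w$ for all $t>0$. Such functions are called excessive in potential theory [20].

The step response $s(t)=1-\langle wP_t1\rangle$ is continuous and nondecreasing, rises from 0 to 1, and is analytic for $t>0$. Hence $s'>0$ almost everywhere. For every admissible input,

$$\Theta(t)=\Theta^-(t)+\int_0^ts'(t-r)\theta(r)\,dr.\tag{21}$$

For piecewise constant inputs this is superposition. The general case follows by uniform approximation and Lemma 1.

**Theorem 3.** *For an LTI actuator satisfying Assumption 1, the following are equivalent.*

*(i) The weight $w$ is superharmonic.*

*(ii) For every $\rho<1$, the conclusions of Theorem 1 hold for the output $\langle w\alpha\rangle$, with $K=1/(1-\rho)$.*

*(iii) For every $\alpha_0\ge0$ with $\operatorname{ess\,sup}\alpha_0<1$, and every map $Q(\Theta)=-(\Theta-\Theta^*)^2$ with $\Theta^*\in[0,1]$,*

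$$\inf_{\theta\text{ admissible}}\ \sup_{t\ge0}\big(y^\circ(t)-y(t)\big)=0.$$

*Moreover, for given $D$ and $\Gamma$, these statements hold for every conductivity $A(x)$ if and only if $w\equiv1$.*

*Proof:* Assume (i). For $u\ge0$,

$$\langle wP_{t+r}u\rangle=\langle(P_rw)(P_tu)\rangle\le\langle wP_tu\rangle .$$

This gives Lemma 1(b) and (8) for the weighted output. Since $s_+=s_-$ here, Lemma 2 holds with $\Lambda=1$. Lemma 1(c) holds with an extra factor $\langle w^2\rangle^{1/2}$ in the exponential bound, and with $\langle|w-\phi|\rangle$ in the definition of $\varpi$. The proof of Theorem 1 uses nothing else about the plant, so (ii) follows.

Taking $\nu=0$ and a small threshold shows that (ii) implies (iii).

Suppose that (i) fails. Then $E=\{P_{\tau_2}w>w\}$ has positive measure for some $\tau_2>0$. Let $1-\alpha_0=\kappa+(1-\kappa)\mathbf 1_E$. For small $\kappa>0$,

$$\Theta^+(\tau_2)-\Theta_0=\langle(1-\alpha_0)(w-P_{\tau_2}w)\rangle<0 .$$

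Choose $\Theta^*=\Theta^+(\tau_2)$. By continuity there is $\tau_1\in(0,\tau_2)$ with $\Theta^-(\tau_1)>\Theta^*$.

For any input, the loss at $\tau_1$ is at least $(\Theta(\tau_1)-\Theta^-(\tau_1))^2$. The loss at $\tau_2$ equals $(\Theta^+(\tau_2)-\Theta(\tau_2))^2$. By (21), the sum of the square roots of the two losses is at least

$$\int_0^{\tau_1}\big[s'(\tau_1-r)\theta+s'(\tau_2-r)(1-\theta)\big]dr\ge\int_0^{\tau_1}\min_{i=1,2}s'(\tau_i-r)\,dr>0.$$

The last integral does not depend on the input. Hence (iii) fails.

The weight $w\equiv1$ is superharmonic for every $A$, by Lemma 1(a). Conversely, suppose that $w$ is superharmonic for every $A=(\kappa+\psi)I$, with $\kappa>0$ and $0\le\psi\in C_c^\infty(D)$. For $0\le\phi\in C_c^\infty(D)$,

$$\langle w\mathcal A\phi\rangle=\lim_{t\downarrow0}t^{-1}\langle\phi(w-P_tw)\rangle\ge0.$$

Letting $\kappa\to0$ gives $\langle w\,\nabla\cdot(\psi\nabla\phi)\rangle\le0$. Choose $\phi=C\pm x_i$ near the support of $\psi$, with $C$ large. Then $\langle w\,\partial_i\psi\rangle=0$ for every $i$.

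Every test function is a difference of two nonnegative ones, so $\nabla w=0$. Since $D$ is connected, $w\equiv1$. ∎

Multiplying $Q$ by a constant multiplies the loss by that constant. So for a weight that is not superharmonic, and $\rho$ close enough to 1, the worst-case loss over quadratic maps is infinite even with full information.

For the rod (1), every nonnegative, concave, nonincreasing $C^2$ weight is superharmonic. Indeed, a nonnegative zero-input solution $u$ satisfies

$$\frac d{dt}\int_0^Lwu\,dx=\int_0^Lw''u\,dx+w(L)\partial_xu(L,t)+w'(0)u(0,t)\le0.$$

The boundary output of [3] is not given by an $L^2$ weight, so we treat it separately.

**Proposition 1.** *Consider (1) with $L=1$, $\alpha_0\equiv1/2$ and the output $\Theta=\alpha(0,t)$, all known to the controller. Let $Q(\Theta)=\pm(\Theta-1/2)$ with unknown sign, and let $0<\nu\le e^{-1/2}$. For every controller, some sign and some noise bounded by $\nu$ give*

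$$y^\circ(1)-y(1)\ge\frac1{32\ln(1/\nu)}.$$

*Proof:* Formula (21) holds with the step response of this output, for which $s'\ge0$. Its classical series [21] are

$$s(t)=2\sum_{k\ge0}(-1)^k\operatorname{erfc}\frac{2k+1}{2\sqrt t},\qquad s'(t)=\pi\sum_{k\ge0}(-1)^k(2k+1)e^{-(2k+1)^2\pi^2t/4}.$$

The alternating series bounds give $s(t)\le2e^{-1/(4t)}$ for all $t>0$. On $[1/2,1]$ they give $s'\ge\pi e^{-\pi^2/4}(1-3e^{-\pi^2})>1/4$.

Put $\tau=1/(4\ln(1/\nu))\le1/2$. For $t\le\tau$, every input gives $|y(t)|\le s(t)/2\le\nu$. The noise can therefore make $z=0$ on $[0,\tau]$ for both signs, and the controller then applies the same input on $[0,\tau)$ in both cases.

By (21), the two losses at time 1 are at least $\int_0^\tau s'(1-r)(1-\theta)\,dr$ and $\int_0^\tau s'(1-r)\theta\,dr$. Their sum is at least $\tau/4$, so one of them is at least $\tau/8$. ∎

With the mean as output, the same rod and maps have loss at most $10\nu$ under (5) with $\varepsilon=3\nu$. Moving the sensor thus changes the dependence on the noise from logarithmic to linear.

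### D. Several inputs

Consider $N$ independent LTI actuators satisfying Assumption 1, each on its own unknown domain. Their outputs are $\Theta_i=\langle\alpha_i\rangle$, their step responses are $s_i$, and their initial profiles take values in $[0,1]$. The single measurement is $z=y+n$, where

$$y=y^*+\tfrac12(\Theta-\Theta^*)^\top H(\Theta-\Theta^*).$$

The symmetric matrix $H<0$, the value $y^*$ and the point $\Theta^*\in[0,1]^N$ are unknown. Define $\Delta_i(t)$ and $T_i^*$ for each channel as in Section II-C.

The controller has one parameter $h\in(0,1/2)$. It applies the admissible inputs

$$\theta_i(t)=(1-2h)\sigma_i(t)+h(1+\cos\omega_it),\qquad\omega_i=4^ih^{-2},\tag{22}$$

where $\sigma_i\in\{0,1\}$ is constant on each interval $J_k=[kh,(k+1)h)$.

Fix a window $0\le\chi\in C_c^\infty(0,1)$ with unit integral, and write $[f]_k=\int_0^1\chi(r)f(kh+rh)\,dr$. At the end of $J_k$, compute the complex estimates

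$$\hat G_i=2\,[ze^{-\mathrm j\omega_it}]_k,\qquad\hat H_{il}=4(1+\delta_{il})\,[ze^{-\mathrm j(\omega_i+\omega_l)t}]_k,\tag{23}$$

where $\delta_{il}$ is the Kronecker symbol. On $J_{k+1}$, set

$$\sigma_i=1\ \text{ if }\operatorname{Re}(\hat H^{-1}\hat G)_i<0,\qquad\sigma_i=0\ \text{ otherwise}.\tag{24}$$

We take $\sigma=0$ on $J_0$ and whenever $\hat H$ is singular.

The probing signal is not shaped by motion planning. The unknown gains and phases instead reduce, in the Newton step, to one factor per coordinate, and that factor has positive real part.

**Theorem 4.** *There is $h^*>0$, depending on the actuators, the map and $\chi$ but not on the initial profiles, with the following property. If $h\le h^*$ and $\nu\le h^{10}$, the closed loop with (22)–(24) satisfies*

$$|\Theta_i(t)-\Theta_i^*|\le\Delta_i(t)+6h+2s_i(h)\qquad\text{for all }t\ge0\text{ and all }i.\tag{25}$$

*In particular, each error is at most $6h+2s_i(h)$ for all $t\ge\max_lT_l^*$. This bound tends to zero with $h$, and no admissible input reaches $\Theta^*$ before time $\max_lT_l^*$.*

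*Proof:* **Step 1: Frequency response.** Let $\mu_i$ be the spectral measure of $\mathcal A_i$ for the constant function 1. It is a probability measure on $(0,\infty)$, and the frequency response of channel $i$ is

$$G_i(\omega)=\int\frac\lambda{\lambda+\mathrm j\omega}\,d\mu_i(\lambda).$$

The real part of the integrand equals its squared modulus. Jensen's inequality therefore gives $\operatorname{Re}G_i\ge|G_i|^2$. For $\omega\ge1$ we also have

$$|\operatorname{Im}G_i(\omega)|\ge\frac1\omega\int\frac\lambda{\lambda^2+1}\,d\mu_i(\lambda).$$

Hence $g_i=hG_i(\omega_i)$ satisfies, for some $c>0$ independent of $h$,

$$ch^3\le|g_i|\le h,\qquad\operatorname{Re}(1/g_i)\ge1/h.\tag{26}$$

**Step 2: Demodulation.** The periodic response to the input $h\cos\omega_it$ is

$$\beta_i=h\operatorname{Re}\big(e^{\mathrm j\omega_it}\mathcal A_i(\mathcal A_i+\mathrm j\omega_i)^{-1}1\big),$$

and $\langle\beta_i^2\rangle\le h^2$. Thus $\Theta_i=X_i+\operatorname{Re}(g_ie^{\mathrm j\omega_it})$, where $X_i=\langle\alpha_i-\beta_i\rangle$.

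On $J_k$, the function $\alpha_i-\beta_i$ has a constant input $v\in[0,1]$. So $X_i(kh+rh)=v+\langle P_{rh}u\rangle$ for some $u$ with $\langle u^2\rangle^{1/2}\le2$. The spectral theorem gives

$$|\partial_r^pX_i(kh+rh)|\le2(p/r)^p,\qquad p\ge1.$$

These derivatives are bounded on the support of $\chi$, uniformly in $h$, $k$ and the initial profiles.

Expand $y$ in the frequencies $0$, $\pm\omega_i$, $\pm(\omega_i+\omega_l)$ and $\omega_i-\omega_l$. The coefficients are polynomials in $X$ and are uniformly bounded.

By uniqueness of expansions in base 4, each $\omega_i$, and each $\omega_i+\omega_l$ with $i\le l$, differs from all the other frequencies in this list. The difference is at least $h^{-2}$. The corresponding coefficients are

$$\tfrac12g_i\big(H(X-\Theta^*)\big)_i\qquad\text{and}\qquad\frac{g_iH_{il}g_l}{4(1+\delta_{il})}.$$

In the variable $r$, every other term of (23) oscillates with frequency at least $1/h$. Ten integrations by parts show that it is $O(h^{10})$, and the noise contributes $O(h^{10})$ as well. With $\mathsf G=\operatorname{diag}(g_i)$ and $\bar X=[X]_k$, we obtain

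$$\hat G=\mathsf GH(\bar X-\Theta^*)+O(h^{10}),\qquad\hat H=\mathsf GH\mathsf G+O(h^{10}).$$

By (26), $\mathsf G^{-1}\hat H\mathsf G^{-1}=H+O(h^4)$, which is invertible for small $h$. Therefore

$$\hat H^{-1}\hat G=\mathsf G^{-1}\big(\bar X-\Theta^*+O(h^4)\big)=\mathsf G^{-1}(\bar X-\Theta^*)+O(h).$$

Use (26) once more. For small $h$, the number $\operatorname{Re}(\hat H^{-1}\hat G)_i$ has the sign of $\bar X_i-\Theta_i^*$ whenever $|\bar X_i-\Theta_i^*|\ge h$.

**Step 3: The sampled relay.** Fix a channel and drop its index. Let $Z$ be the output produced by the input $\sigma$ from the same initial profile. Since $|\theta-\sigma|\le2h$, linearity and Lemma 1 give $|\Theta-Z|\le2h$.

On each $J_k$, the function $Z$ is monotone and varies by at most $s(h)$. Indeed, for $0\le u\le1$,

$$\langle u\rangle-\langle P_hu\rangle=\langle u(1-P_h1)\rangle\le s(h).$$

It follows that $|\bar X-Z((k+1)h)|\le3h+s(h)$. Put $\delta=4h+s(h)$. By Step 2, for every $l\ge1$,

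$$Z(lh)\ge\Theta^*+\delta\quad\Longrightarrow\quad\sigma=0\ \text{ on }J_l.\tag{27}$$

Let $t\in J_k$. Suppose that the premise of (27) holds for all $1\le l\le k$. Then $\sigma=0$ from time $h$ up to time $t$. Since $\Theta^+-\Theta^-=s$, Lemma 1(b) gives $Z(t)-\Theta^-(t)\le s(h)$.

Otherwise, let $l\le k$ be the last index at which the premise fails. Then $Z$ rises by at most $s(h)$ on $J_l$, and it does not rise afterwards up to time $t$. In both cases,

$$Z(t)\le\max\{\Theta^*+\delta,\ \Theta^-(t)\}+s(h).$$

The symmetric argument gives $Z(t)\ge\min\{\Theta^*-\delta,\ \Theta^+(t)\}-s(h)$. Hence $|Z(t)-\Theta^*|\le\Delta(t)+\delta+s(h)$, and (25) follows. ∎

For the rod (1), $s(h)\le2\sqrt{h/\pi}/L$, so the excess error in (25) is $O(\sqrt h)$. Theorem 4 concerns the distance of each coordinate to its optimum. It does not bound the loss in $y$ before time $\max_lT_l^*$. We have not optimized the exponent in the noise condition.

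## IV. Illustrative Example

The bounds can be evaluated without simulation. Take the data of [6], namely $L=1$ and $Q(\Theta)=5-(\Theta-2)^2$. Let the input range be $[0,4]$, and let $\alpha_0=0$. After rescaling, $\rho=0$ and $K=1$. The step response of the mean is

$$s(t)=1-\frac8{\pi^2}\sum_{k\ge0}\frac{e^{-(2k+1)^2\pi^2t/4}}{(2k+1)^2},$$

and $4s(T^*)=2$ gives $T^*\approx0.197$.

Let $\nu=0$ and $\varepsilon=0.04$. By Theorem 1 and its proof, the relay reaches $\Theta^*=2$ exactly at time $T^*$. Afterwards it keeps $y\ge4.96$, that is, $|\Theta-2|\le0.2$.

The probing signal in [6] produces an oscillation of the same size, and the average error system there has time constant $2.5$ for the gain used. The comparison has a cost on the other side, since the relay uses the full input range.

If the rod is replaced by any actuator satisfying Assumption 1, the same controller still reaches $\Theta^*$ in the minimum time for that actuator. It then keeps the same bound $y\ge4.96$.

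## V. Conclusion

For a concave map of the spatial mean of a diffusion with bounded boundary input, the worst-case cost of knowing neither the plant nor the map has been determined exactly. Under Assumptions 1 and 2 it equals $4\nu(1+\Lambda\rho/(1-\rho))$, and the peak-holding relay approaches this value. Among LTI diffusions, a uniform guarantee for all initial margins is available precisely for superharmonic weights. This singles out the uniform weight of [6] when the conductivity is unknown. For quadratic maps of several LTI diffusions and small noise, a Newton-based law reaches any prescribed neighborhood of the optimizer within the full-information minimum time.

The model excludes heat sources and losses, the inputs do not settle to constants, and the lower bounds concern deterministic controllers. It remains open to find the minimax loss under stochastic noise, and to decide what can be guaranteed for non-quadratic maps of several coupled diffusions.

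## References

[1] A. Scheinker, "100 years of extremum seeking: A survey," *Automatica*, vol. 161, art. 111481, 2024.

[2] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, pp. 595–601, 2000.

[3] J. Feiling, S. Koga, M. Krstić, and T. R. Oliveira, "Gradient extremum seeking for static maps with actuation dynamics governed by diffusion PDEs," *Automatica*, vol. 95, pp. 197–206, 2018.

[4] T. R. Oliveira, J. Feiling, S. Koga, and M. Krstić, "Multivariable extremum seeking for PDE dynamic systems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[5] T. R. Oliveira and M. Krstić, *Extremum Seeking through Delays and PDEs*. SIAM, 2022.

[6] P. H. S. Coutinho, T. R. Oliveira, and M. Krstić, "Extremum seeking control for scalar maps with distributed diffusion PDEs," *IEEE Trans. Autom. Control*, 2025; arXiv:2406.01564.

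[7] E. J. Muchave, P. H. S. Coutinho, T. R. Oliveira, and M. Krstić, "Extremum seeking control for wave-PDE actuation with distributed effects," arXiv:2601.02607, 2026.

[8] C. T. Yilmaz, M. Diagne, and M. Krstić, "Unbiased extremum seeking for PDEs," arXiv:2403.16462, 2024.

[9] C. T. Yilmaz and M. Krstić, "Prescribed-time extremum seeking for delays and PDEs using chirpy probing," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[10] M. Guay and D. Dochain, "Dual-mode extremum seeking for diffusion systems with boundary-cost feedback," arXiv:2611.06591, 2026.

[11] W. H. Moase and C. Manzie, "Fast extremum-seeking for Wiener–Hammerstein plants," *Automatica*, vol. 48, 2012.

[12] J. J. Palacios Roman, M. van Berkel, W. P. M. H. Heemels, and T. van Keulen, "Stability analysis of fast extremum seeking control for Wiener systems using online complex curve fitting," *IEEE Control Syst. Lett.*, vol. 9, pp. 2993–2998, 2025.

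[13] C. S. Draper and Y. T. Li, *Principles of Optimalizing Control Systems and an Application to the Internal Combustion Engine*. ASME, 1951.

[14] S. K. Korovin and V. I. Utkin, "Using sliding modes in static optimization and nonlinear programming," *Automatica*, vol. 10, pp. 525–532, 1974.

[15] N. O. Aminde, T. R. Oliveira, and L. Hsu, "Global output-feedback extremum seeking control with source seeking experiments," arXiv:2405.15879, 2024.

[16] A. Ghaffari, M. Krstić, and D. Nešić, "Multivariable Newton-based extremum seeking," *Automatica*, vol. 48, pp. 1759–1767, 2012.

[17] K. T. Atta, A. Johansson, and T. Gustafsson, "Extremum seeking control based on phasor estimation," *Syst. Control Lett.*, vol. 85, pp. 37–45, 2015.

[18] M. Chipot, *Elements of Nonlinear Analysis*. Birkhäuser, 2000.

[19] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, pp. 385–390, 1980.

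[20] R. M. Blumenthal and R. K. Getoor, *Markov Processes and Potential Theory*. Academic Press, 1968.

[21] H. S. Carslaw and J. C. Jaeger, *Conduction of Heat in Solids*, 2nd ed. Oxford Univ. Press, 1959.
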